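# Polylogarithmic area distortion for paths: four dimensions suffice and three do not

Claude

*Autonomous unpublished manuscript*

**Abstract**

The area distortion of a contraction of a graph into Euclidean space measures how far the triangles spanned by its vertices fall short of their largest possible areas. Feige asked whether the $n$-vertex path can be embedded in $R^3$ with area distortion polylogarithmic in $n$. We show that it cannot. The least possible distortion lies between $\exp(\Omega((\log n)^{1/3}))$ and $\exp(O(\sqrt{\log n\log\log n}))$. The lower bound holds for every connected $n$-vertex graph with unit edge lengths. In $R^4$ we construct an embedding of the path with area distortion $O((\log n)^7)$. The best previous upper bound in any fixed dimension was polynomial in $n$.

## 1 Introduction

We study how to draw a path in a space of fixed dimension so that no three vertices are nearly collinear. A *contraction* of a connected graph is a map of its vertices into $R^d$ that increases no distance. Following Feige [4], the *volume* $\mathrm{Vol}(S)$ of a set $S$ of $k$ vertices is the largest $(k-1)$-dimensional volume of a simplex spanned by a contraction of $S$. A contraction of the whole graph is *$(k,\eta)$-volume respecting* if the image of every $k$-set $S$ spans volume at least $\mathrm{Vol}(S)/\eta^{k-1}$. For $k=3$, the least such $\eta$ is its *area distortion*.

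Three vertices $i<j<k$ of the path $P_n$ have volume $(j-i)(k-j)/2$. Hence small area distortion requires that distances are roughly preserved, and also that the path turns noticeably at $j$, however $i$ and $k$ are chosen. Let $\eta_d(n)$ denote the least area distortion of $P_n$ in $R^d$.

Feige introduced these embeddings in order to approximate the bandwidth. When the dimension is unrestricted, their worst case is understood. After work of Feige [4] and Rao [10], Krauthgamer, Lee, Mendel and Naor [6] obtained distortion $O(\log n)$ for all metrics and all $k$. In fixed dimension, general metrics need polynomial distortion even for distances [7], and random projections give polynomial bounds for volumes [11]. For the path, distances pose no difficulty, so any obstruction must come from areas. The last open problem in [4] asks whether $\eta_3(n)$ is polylogarithmic.

The closest earlier work is that of Dehornoy [2], whose "3-distortion" is $\eta^2$. He proved that $\eta_2(n)=\Omega(n^{1/4})$ and that $\eta_d(n)=O(n^{1/(2d-2)})$ for fixed $d$. He conjectured that for $d\ge3$ the growth is slower than polynomial, and suggested that it is polylogarithmic. If only exact collinearity is forbidden then three dimensions are enough, even for lattice walks with bounded steps, by a recent construction of Cambie and Kalviainen [1].

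We answer Feige's question in the negative, and determine the least dimension in which the answer is positive. We prove (Theorems 1 and 6) that

$$\exp\big(\Omega((\log n)^{1/3})\big)\le\eta_3(n)\le\exp\big(O(\sqrt{\log n\log\log n})\big),\qquad \eta_4(n)=O((\log n)^7).$$

There are therefore three kinds of behavior. The area distortion of the path is polynomial in the plane. It is $(\log n)^{\Theta(1)}$ in every fixed dimension $d\ge4$. In $R^3$ it grows faster than every power of $\log n$ and slower than every power of $n$. We do not close the gap between the two bounds for $R^3$.

The lower bound extends to all connected graphs with unit edge lengths. For every fixed $k\geq 3$, it also extends to $(k,\eta)$-volume respecting embeddings of the path in $R^k$ (Corollary 7).

### 1.1 Overview

View the embedded path as a curve in which consecutive chords always make an angle of at least $\epsilon\simeq\eta^{-2}$. The directions of the long chords that enter a given point trace one curve on the sphere, and the directions of those that leave it trace another. Short chords near the point must avoid both curves. In $R^3$ the sphere is two dimensional, so these curves act as walls.

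Suppose that on some interval, the chords at many points lie in a narrow cone. A counting argument finds a point whose two walls have intersecting convex hulls. A winding number argument then finds short chords nearby whose directions lie in a pocket formed by one wall. We cannot prevent other chords from leaving through the mouth of the pocket. However, the mouth lies in a plane, so only chords that descend with respect to a certain height function can leave. By choosing a subinterval that ascends as efficiently as possible, we obtain a cone of half the original angle. This step shortens the interval by a factor of $\exp(O(\log^2(1/\epsilon)))$, and it cannot be repeated more than $\log(1/\epsilon)$ times.

For the upper bounds we replace a segment by a zigzag, replace each edge of the zigzag by a finer zigzag, and so on. A further coordinate bends each edge into a convex arc, which separates the collinear triples of the next zigzag. In $R^3$ we damp each level by a factor of order $\log n$. In $R^4$ we change the direction of the zigzag from level to level, and no damping is needed.

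Superposing oscillations of increasing frequency goes back to Nash [9]. Dehornoy [2] also places convex arcs between corners, but spends a new dimension on each level.

### 1.2 Roadmap

Section 2 describes the two embeddings. Section 3 derives the lower bound from three lemmas. The embeddings are analyzed in Section 4, and the proofs deferred from Section 3 are given in Section 5. Section 6 lists open problems.

### 1.3 Notation

The vertices of $P_n$ are $1,\dots,n$, and $n$ is assumed to be large. We write $|I|$ for the length of an interval, $|v|$ for the Euclidean norm, and $\mathrm{conv}\,X$ for the convex hull. Neighborhoods of a given radius are closed.

## 2 The embeddings

Both embeddings use the same hierarchy of intervals, called *cells*. It depends on a parameter $N$, where $10\le N\le n$. Let $\Lambda=2\ln n$ and

$$B(x)=(x+1)\ln(x+1)-\Lambda x .$$

Then $B(0)=0$, and on $[0,2n]$ we have $-\Lambda\le B'\le0$ and $B''(x)=1/(x+1)$.

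**The zigzag hierarchy:**

1. The *root*, which is the only cell of level 0, is $[-(N+1)n,(N+1)n]$.
2. For a cell $e$ and $t\in e$, let $\omega_e(t)=\mathrm{dist}(t,\partial e)/N$. Let $y_e$ be the continuous function with $0\le y_e\le\omega_e$ that vanishes at the midpoint of $e$, has slopes $\pm1$, and changes slope exactly when it equals $0$ or $\omega_e$.
3. Let $z_e=B(y_e)+B(\omega_e-y_e)$. Outside $e$, set $y_e=z_e=0$.
4. The *children* of $e$ are the maximal intervals in $e$ on which $y_e$ is linear. They accumulate at the endpoints of $e$, and their level is one more than the level $\ell(e)$ of $e$.
5. Stop at the first level $m$ whose cells are all shorter than $1/2$. Thus $m=O(\log n/\log N)$.

Note that $[0,n]$ is a child of the root. We now define a function $g$ in two ways. In both cases vertex $t$ is mapped to $(t,g(t))/L$, where $L$ is the Lipschitz constant of $t\mapsto(t,g(t))$.

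**The embedding in $R^3$.** Let $N=\exp(\sqrt{\ln n\ln\ln n})$ and $\alpha=c/\Lambda$, for a small constant $c>0$. Set

$$g=\sum_e\alpha^{\ell(e)}\,(y_e,z_e).$$

**The embedding in $R^4$.** Let $N=\Lambda^5$ and $\beta=\Lambda^{-4}$. Each cell receives three vectors $\theta_e,u_e,v_e\in R^3$.

1. At the root, $\theta_e=0$ and $v_e=(0,0,2)$.
2. If the first two coordinates of $\theta_e$ are $a$ and $b$, then $u_e=(1,0,2a)$ when $\ell(e)$ is even, and $u_e=(0,1,2b)$ when $\ell(e)$ is odd.
3. If $f$ is a child of $e$ on which $y_e$ has slope $\sigma=\pm1$, then $\theta_f=\theta_e+\sigma u_e$ and $v_f=-\sigma u_e$.

Set

$$g=\sum_e\,(y_eu_e+\beta z_ev_e).$$

**Theorem 1** *The embedding of $P_n$ in $R^3$ has area distortion $\exp(O(\sqrt{\log n\log\log n}))$. The embedding of $P_n$ in $R^4$ has area distortion $O((\log n)^7)$.*

We prove Theorem 1 in Section 4.

## 3 Bent curves in three dimensions

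### 3.1 Chords and slopes

Let $\epsilon$ be the reciprocal of a sufficiently large integer, and let $\lambda=\ln(1/\epsilon)$. We use the scales $\delta_r=\epsilon^{10^r}$ for $1\le r\le8$. Each is the tenth power of the previous one.

Let $\phi$ be a piecewise linear 1-Lipschitz map from a closed interval to $R^3$. A *chord* is a subinterval $I=[s,s']$ of length at least 1, and its *vector* is $\phi(I)=\phi(s')-\phi(s)$. Two chords are *consecutive* if one ends where the other begins.

**Definition 1** *The curve $\phi$ is $\epsilon$-bent if $|\phi(I)|\ge\epsilon|I|$ for every chord $I$, and the lines spanned by the vectors of any two consecutive chords make an angle of at least $\epsilon$.*

In this section and in Sections 5.2 and 5.3, $\phi$ is $\epsilon$-bent. A *frame* is an orthonormal coordinate system $(t,w)\in R\times R^2$. A vector with $t>0$ has *slope* $w/t\in R^2$. The angle between two such vectors is at most the distance between their slopes. Let $K_\rho$ be the convex cone $|w|\le\rho t$. We write $t(I)$ and $\mu(I)$ for the first coordinate and the slope of $\phi(I)$.

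**Proposition 2** *Let $J$ be a chord whose vector is in $K_1$.*

1. *Moving the endpoints of $J$ by at most $d\le\epsilon|J|/10$ changes its slope by $O(d/(\epsilon|J|))$.*
2. *Let $I$ be a chord contained in the $\epsilon^3|J|$-neighborhood of an endpoint of $J$. Then $\phi(I)$ makes an angle of at least $\epsilon/2$ with every line whose slope is within $\epsilon/4$ of $\mu(J)$.*

**Proof:** For part 1, $t(J)\ge\epsilon|J|/\sqrt2$ and the vector changes by at most $2d$. For part 2, move that endpoint of $J$ so that $I$ and $J$ become consecutive. By part 1, this changes $\mu(J)$ by $O(\epsilon^2)$. □

### 3.2 Straight intervals and trapped climbs

**Definition 2** *Let $\rho\le1/10$. Given a frame, a point $p$ of an interval $A$ is* good *if every chord in $A$ that has $p$ as an endpoint and length at least $\delta_6|A|$ has its vector in $K_\rho$. The interval $A$ is $\rho$-straight if $|A|\ge1/\delta_8$ and, in some frame, its good points have measure at least $|A|/4$.*

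A $\rho$-straight interval has a good point at distance at least $|A|/10$ from both ends. The chords joining this point to the two ends make an angle of at most $2\rho$. Hence

$$\rho\ge\epsilon/2.\tag{1}$$

A *height* is a linear functional $y$ on $R^3$ of norm at most 1. We abbreviate $y(\phi(s))$ to $y(s)$. The *rise* of a chord $[s,s']$ is $y(s')-y(s)$.

**Definition 3** *A chord $[a,b]$ is a* climb *if $y(a)\le y(s)\le y(b)$ for all $s\in[a,b]$. A chord is* reachable *from the climb if it can be obtained from $[a,b]$ by moving the endpoints continuously, through chords of nonnegative rise that are contained in $[a,b]$. The climb is* trapped *in a cone $K$ if the vector of every reachable chord lies in $K$.*

A climb that is reachable from a trapped climb is itself trapped. By moving one endpoint and then the other, we see that a chord $[s,s']\subseteq[a,b]$ is reachable whenever

$$y(s)\le\min_{[s',b]}y\qquad\text{or}\qquad y(s')\ge\max_{[a,s]}y.\tag{2}$$

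The following three lemmas hold for a universal constant $C$.

**Lemma 3** *If the domain of $\phi$ has length $L\ge\exp(C\lambda^2)$, then it contains a $(1/10)$-straight interval of length at least $L\exp(-C\lambda^2)$.*

**Lemma 4** *Every $\rho$-straight interval $A$ contains, for some height, a climb of rise at least $\delta_7|A|$ that is trapped in $K_{2\rho}$.*

**Lemma 5** *Let $\epsilon/2\le\rho\le1/10$. Let $J_0$ be a climb trapped in $K_{2\rho}$, whose rise $H_0$ is at least $\delta_7|J_0|$ and at least $\exp(C\lambda^2)$. Then $J_0$ contains a $(\rho/2)$-straight interval of length at least $H_0\exp(-C\lambda^2)$.*

Lemma 4 is the step that depends on the dimension being three. It is proved in Section 5.2. Lemmas 3 and 5 are proved in Section 5.3.

### 3.3 The lower bound

**Theorem 6** *Every contraction of $P_n$ into $R^3$ has area distortion $\exp(\Omega((\log n)^{1/3}))$.*

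**Proof:** First, the domain of an $\epsilon$-bent curve has length $\exp(O(\lambda^3))$. Otherwise we could apply Lemma 3, and then apply Lemmas 4 and 5 in turn $\lceil\log_2(1/\epsilon)\rceil$ times. Each round halves $\rho$ and divides the length by $\exp(O(\lambda^2))$. The last interval would contradict (1).

Now take a contraction of area distortion $\eta$ and extend it linearly to $[1,n]$. The *mean velocity* on an interval is the displacement divided by the length, and has norm at most 1. For integers $i<j<k$, the mean velocities on $[i,j]$ and $[j,k]$ have a cross product of norm at least $\eta^{-2}$.

Let $r=8\eta^2$. Rounding the endpoints of an interval of length at least $r$ changes its mean velocity by at most $2/r$. So for real $i<j<k$ with gaps at least $r$, the cross product has norm at least $1/(2\eta^2)$. This bounds from below both speeds and the sine of the angle.

Scale domain and range down by $r$, and discard the last unit of the domain, so that every remaining chord was followed by another. The result is $\epsilon$-bent with $1/\epsilon=O(\eta^2)$. Therefore $(n-1)/(8\eta^2)-1\le\exp(O(\log^3(2\eta)))$, and the theorem follows. □

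**Corollary 7**

1. *For every connected $n$-vertex graph with unit edge lengths, every contraction into $R^3$ has area distortion $\exp(\Omega((\log n)^{1/3}))$.*
2. *For fixed $k\ge3$, every $(k,\eta)$-volume respecting embedding of $P_n$ in $R^k$ has $\eta\ge\exp(\Omega((\log n)^{1/3}))$, where the implied constant depends on $k$.*

The proof is in Section 5.4.

## 4 Analysis of the embeddings

Fix $i<j<k$ in $[0,n]$, and let $I=[i,j]$ and $J=[j,k]$. For a function $F$, let $\Delta F$ be its average slope on $J$ minus its average slope on $I$. The points $(t,g(t))$ for $t=i,j,k$ span a triangle of area at least $|I||J||\Delta g|/2$. Hence the area distortion $\eta$ satisfies

$$\eta^2\le L^2/\min|\Delta g|,\tag{3}$$

where the minimum is over triples of vertices.

By continuity we may perturb $j$. So assume that $|I|,|J|\ge1/2$ and that $j$ is interior to a cell of every level. The *level* of an interval is the level of the smallest cell that contains it. Assume that $\ell(I)\le\ell(J)$, the other case being a mirror image.

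Let $e$ be the smallest cell containing $I$, and let $s$ be its level. Then $e$ contains $J$ as well, and $1\le s<m$. Let $p$ be the parent of $e$, and let $G=\Delta z_p$.

At each level at most three cells contribute to $\Delta g$. Every cell $e'$ satisfies $|\Delta y_{e'}|\le2$ and $|\Delta z_{e'}|\le6\Lambda$, because $y_{e'}$ is 1-Lipschitz and $z_{e'}$ is $3\Lambda$-Lipschitz. We need the following finer estimates.

**Lemma 8**

1. *Every proper ancestor $e'$ of $e$ has $\Delta y_{e'}=0$ and $\Delta z_{e'}\ge0$. If $e'\ne p$, then $\Delta z_{e'}=O(G/N)$.*
2. *Every cell $e'$ of level $r>\ell(J)$ has $|\Delta y_{e'}|\le2N^{\ell(J)-r}$ and $|\Delta z_{e'}|\le2\Lambda N^{\ell(J)-r}$.*
3. *If $\ell(J)=s$, then $G=\Omega(1/N)$ and $\Delta z_e\ge-\Lambda|\Delta y_e|$.*
4. *If $\ell(J)>s$, then $\Delta z_e\ge\Omega(1)-O(\Lambda|\Delta y_e|)$.*

**Proof:** Let $f$ be a child of a cell $e'$. On $f$, the function $y_{e'}$ is the distance to one endpoint of $f$, and $\omega_{e'}-y_{e'}$ is $1\pm1/N$ times the distance to the other. Hence for $t\in f$,

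$$(N-1)|f|\le\mathrm{dist}(t,\partial e')\le(N+1)|f|,\qquad z_{e'}''(t)=\Theta\Big(\frac1{1+\mathrm{dist}(t,\partial f)}\Big).\tag{4}$$

If $[i,k]\subseteq f$, then $\Delta z_{e'}=\int z_{e'}''\,T$, where $T$ is the tent function on $[i,k]$ with $T(j)=1$. Note that $\int T=(k-i)/2$.

*Part 1.* The first assertion is now clear. For $t\in e$ we have $\mathrm{dist}(t,\partial p)\ge(N-1)|e|=\Omega(N)(1+\mathrm{dist}(t,\partial e))$, because $|e|\ge1$. By (4), every proper ancestor $e'$ of $p$ satisfies $z_{e'}''=O(z_p''/N)$ on $e$.

*Part 2.* Let $t$ be an endpoint of an interval $I'$. If $t$ is interior to a cell $f$ of level $\ell(I')+1$, then $I'$ contains an endpoint of $f$, and so $\omega_f(t)\le|I'|/N$. By (4), the value of $\omega$ at $t$ drops by a factor of at least $N$ with each further level. If $t$ is interior to no such cell, then all functions of higher levels vanish at $t$. Now use $0\le y_{e'}\le\omega_{e'}$ and $-\Lambda\omega_{e'}\le z_{e'}\le0$. For $e'$ of level $r>\ell(I')$, the average slopes of $y_{e'}$ and $z_{e'}$ on $I'$ are at most $N^{\ell(I')-r}$ and $\Lambda N^{\ell(I')-r}$ in absolute value. Apply this to $I$ and $J$.

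*Part 3.* The child $f$ of $e$ that contains $j$ is contained in $[i,k]$. So $1+\mathrm{dist}(t,\partial e)\le(N+3)(k-i)$ on $[i,k]$, and (4) gives $G=\Omega(1/N)$.

As $B$ is convex and nonincreasing and $\omega_e$ is concave, the function $\Psi(t,y)=B(y)+B(\omega_e(t)-y)$ is convex on the convex region $0\le y\le\omega_e(t)$. Also $|\partial_y\Psi|\le\Lambda$. Let $\bar y$ and $\bar z$ be the values at $j$ of the linear interpolations of $y_e$ and $z_e$ between $i$ and $k$. Then

$$\bar z\ge\Psi(j,\bar y)\ge z_e(j)-\Lambda|\bar y-y_e(j)|.$$

Subtracting $z_e(j)$ and multiplying by $1/|I|+1/|J|$ gives $\Delta z_e\ge-\Lambda|\Delta y_e|$.

*Part 4.* Here $J$ lies in a child $f$ of $e$, whose left endpoint $a$ lies in $I$. Let $x=(a-i)/|I|$. If $y_e$ increases on $f$, then $y_e(a)=0$, so its average slope on $[i,a]$ is at most 0. If it decreases on $f$, then $y_e(a)=\omega_e(a)$, so its average slope on $[i,a]$ is at least $-1/N$. In both cases $x\le2|\Delta y_e|$.

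Replacing $i$ by $a$ changes $\Delta z_e$ by at most $6\Lambda x$. For the triple $a<j<k$, (4) gives $\Delta z_e=\Omega((k-a)/(1+k-a))=\Omega(1)$. □

**Proof: (Theorem 1, dimension three.)** Write $g=(g_1,g_2)$. By part 1 of Lemma 8, the proper ancestors of $e$ contribute nothing to $\Delta g_1$ and a nonnegative amount to $\Delta g_2$.

**Case 1: $\ell(J)=s$.** By part 2, $\Delta g_1=\alpha^s(\Delta y_e+O(\alpha/N))$. If $|\Delta y_e|\ge1/N$, then $|\Delta g_1|\ge\alpha^s/(2N)$. Otherwise parts 2 and 3 give

$$\Delta g_2\ge\alpha^{s-1}\big(G-O(\alpha\Lambda/N)\big)=\Omega(\alpha^{s-1}/N),$$

provided that the constant $c=\alpha\Lambda$ is small enough.

**Case 2: $\ell(J)>s$.** The levels above $s$ contribute at most $12\alpha^{s+1}$ to $|\Delta g_1|$, and $O(\Lambda\alpha^{s+1})$ to $|\Delta g_2|$. If $|\Delta y_e|\ge13\alpha$, then $|\Delta g_1|\ge\alpha^{s+1}$. Otherwise part 4 gives $\Delta g_2\ge\alpha^s(\Omega(1)-O(\alpha\Lambda))=\Omega(\alpha^s)$.

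In all cases $|\Delta g|=\Omega(\alpha^m/N)$. As $L=O(\Lambda)$, inequality (3) gives

$$\log\eta=O\Big(\log N+\frac{\log n\log\log n}{\log N}\Big)=O(\sqrt{\log n\log\log n}).\qquad\square$$

**Proof: (Theorem 1, dimension four.)** Now $m=o(\Lambda)$. The first two coordinates of each $\theta_{e'}$ are at most $m$ in absolute value, and all vectors $u_{e'},v_{e'}$ have norm $O(m)$. In particular $L=O(\Lambda^2)$.

Let $a,b$ be the first two coordinates of $\theta_e$. We apply two linear functionals to $\Delta g$. The first is $\xi(x)=x_3-2ax_1-2bx_2$. The second is $\pi(x)=x_1$ if $s$ is even, and $\pi(x)=x_2$ if $s$ is odd. For every child $f$ of $e$, the definitions give

$$\xi(u_e)=\xi(u_f)=\xi(v_f)=0,\qquad\xi(v_e)=\xi(v_p)=2,$$
$$\pi(u_e)=1,\qquad\pi(u_f)=\pi(v_e)=0.$$

On all vectors $u_{e'}$ and $v_{e'}$ we have $|\xi|=O(m)$ and $|\pi|\le1$.

**Case 1: $\ell(J)=s$.** By parts 1 and 2 of Lemma 8,

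$$\pi(\Delta g)=\Delta y_e+O(\beta G+\beta\Lambda/N+1/N^2),$$
$$\xi(\Delta g)=2\beta G+2\beta\Delta z_e+O(\beta Gm^2/N+m/N^2).$$

By part 3, $G=\Omega(1/N)$. So the first equation gives $\Lambda|\Delta y_e|\le\Lambda|\Delta g|+o(G)$, and the error term in the second is $o(\beta G)$. Using $\Delta z_e\ge-\Lambda|\Delta y_e|$, we get $\xi(\Delta g)\ge\beta G-|\Delta g|$. As $\xi$ has norm $O(m)$, it follows that $|\Delta g|=\Omega(\beta/(Nm))$.

**Case 2: $\ell(J)=s+1$.** In the same way,

$$\pi(\Delta g)=\Delta y_e+O(\beta\Lambda m+1/N),\qquad\xi(\Delta g)\ge2\beta\Delta z_e-O(m/N).$$

Hence $\Lambda|\Delta y_e|\le\Lambda|\Delta g|+o(1)$. As $m/N=o(\beta)$, part 4 gives $\xi(\Delta g)\ge\Omega(\beta)-|\Delta g|$. So $|\Delta g|=\Omega(\beta/m)$.

**Case 3: $\ell(J)\ge s+2$.** Let $Q(x)=x_1^2+x_2^2-x_3$. By induction on the level, $Q(\theta_{e'}+\tau u_{e'})=\ell(e')+\tau^2$ for every cell $e'$ and real $\tau$.

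Let $e'$ be the smallest cell containing a given interval. By the proof of part 2, the average slope of $g$ on this interval is $\theta_{e'}+\tau u_{e'}+O(m/N+\beta\Lambda m^2)$, for some $|\tau|\le1$. The error is $o(1/m)$, and the gradient of $Q$ is $O(m)$ in the relevant region. So $Q$ is at most $s+1+o(1)$ at the average slope on $I$, and at least $s+2-o(1)$ at the average slope on $J$. Therefore $|\Delta g|=\Omega(1/m)$.

In all cases $|\Delta g|=\Omega(\Lambda^{-10})$, and (3) gives $\eta^2=O(\Lambda^{14})$. □

### 4.1 A power of the logarithm is necessary

The following bound comes from a classical argument about large angles in point sets (see [3]). Together with Theorem 1, it shows that $\eta_d(n)=(\log n)^{\Theta(1)}$ for fixed $d\ge4$.

**Proposition 9** *For fixed $d\geq 2$, $\eta_d(n)=\Omega((\log n)^{1/(2d-2)})$.*

**Proof:** Take an embedding of area distortion $\eta$. Partition the unit sphere into $q=O(\eta^{2d-2})$ classes of angular diameter less than $\eta^{-2}$. Label each vertex by the set of classes of the directions from it to later vertices. If $i<j$, then the class of the direction from $i$ to $j$ is in the label of $i$ and not in the label of $j$. Hence $n\le2^q$. □

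## 5 Proofs

### 5.1 Connected sets in the plane

We use two standard facts of plane topology.

- In a compact convex set with nonempty interior, let a path join two boundary points $x$ and $x'$. Then it meets every compact connected subset that has a point on each of the two open boundary arcs between $x$ and $x'$.
- If a compact subset of a rectangle meets every path from the left side to the right side, then every neighborhood of it contains a path from the top side to the bottom side. (Apply the Hex theorem [5] to a fine board.)

**Lemma 10** *Let $X,Y\subset R^2$ be compact and connected. If $\mathrm{conv}\,X\cap\mathrm{conv}\,Y$ is nonempty, then it contains a point of $X\cup Y$.*

**Proof:** Let $o$ lie in both hulls, and assume that $o\notin X\cup Y$. The directions from $o$ to $X$ form a closed connected subset of the circle that lies in no open half circle, so they cover an arc of length at least $\pi$. The same holds for $Y$. Hence some ray from $o$ contains a point of $X$ and a point of $Y$. The nearer of the two lies in both hulls. □

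The next lemma says that a pocket has only one mouth.

**Lemma 11** *Let $X\subset R^2$ be compact and connected, and let $o\notin X$ be an interior point of $\mathrm{conv}\,X$. Then $\mathrm{conv}\,X$ has a closed supporting half plane $\Pi$ such that every path in $\Pi\setminus X$ starting at $o$ stays in $\mathrm{conv}\,X$.*

**Proof:** If no path from $o$ that avoids $X$ reaches the boundary of the hull, then any supporting half plane will do. Otherwise follow such a path to its first boundary point $x$. Extreme points of the hull lie in $X$. So $x$ is interior to a maximal boundary segment $E$, whose endpoints are in $X$. Let $\Pi$ be the supporting half plane along $E$.

Suppose that a path in $\Pi\setminus X$ from $o$ leaves the hull, and does so for the first time at the boundary point $x'$. Near the interior points of $E$ the hull coincides with $\Pi$, so $x'\notin E$. The two paths together join $x$ to $x'$ within the hull and avoid $X$. But $x$ and $x'$ separate the endpoints of $E$ on the boundary, contradicting the first fact above. □

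### 5.2 Finding a trapped climb

**Proof: (Lemma 4.)** Use the frame in which $A$ is $\rho$-straight. Scale domain and range so that $|A|=1$. After scaling, every interval of length at least $\delta_8$ is a chord.

**Step 1: two walls whose hulls meet.** Cut $A$ into *tiles* of length $\delta_3$. Call a tile *dense* if at least $1/8$ of its measure is good. At least $1/8$ of the tiles are dense. So we can choose $\Omega(1/\delta_2)$ good points in dense tiles, at distance at least $\delta_2$ from each other and from the ends of $A$. For each chosen point $p$, let

$$\Gamma_-(p)=\{\mu([s,p]):s\in A,\ s\le p-\delta_2\},\qquad\Gamma_+(p)=\{\mu([p,s]):s\in A,\ s\ge p+\delta_2\}.$$

These are compact connected subsets of the disc of radius $\rho$ around the origin. Let $X_\pm(p)$ be their $\delta_1$-neighborhoods.

If $X_-(p)$ and $X_+(p)$ have disjoint convex hulls, then some function $f_p(\mu)=\langle u,\mu\rangle+b$ with $|u|=1$ and $|b|\le1$ is at least $\delta_1$ on $\Gamma_+(p)$ and at most $-\delta_1$ on $\Gamma_-(p)$. For two such points $p<p'$ we have $f_p-f_{p'}\ge2\delta_1$ at $\mu([p,p'])$. Hence the pairs $(u,b)$ are $\delta_1$-separated, and there are only $O(\delta_1^{-2})$ such points.

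So we can fix a chosen point $p$ for which the hulls meet. By Lemma 10 there is a point

$$z\in(X_-(p)\cup X_+(p))\cap\mathrm{conv}\,X_-(p)\cap\mathrm{conv}\,X_+(p).$$

**Step 2: a projection that surrounds a good point.** Let $W=[p-\delta_2^2,p+\delta_2^2]$. For $z'$ within distance $\delta_1$ of $z$, consider the projection $h(t,w)=w-tz'$ along the line of slope $z'$. We write $h(s)$ and $h(I)$ for its values on $\phi(s)$ and $\phi(I)$. The plane curve $h(s)$ is 2-Lipschitz. As $z'$ is within $2\delta_1$ of $\Gamma_-(p)\cup\Gamma_+(p)$, Proposition 2 gives

$$|h(I)|\ge\epsilon^2|I|/4\quad\text{for every chord }I\subseteq W.\tag{5}$$

Let $s_-$ and $s_+$ be the times nearest to $p$, before and after it, at which $|h(s)-h(p)|=3\delta_3$. By (5) they exist in $W$, and $[s_-,s_+]$ contains the tile of $p$. Let $Q$ be the convex hull of $\{h(s):s_-\le s\le s_+\}$. It is a polygon, possibly degenerate, and $h(s_-)$ and $h(s_+)$ are two of its vertices.

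**Claim 1** *For some choice of $z'$ there is a good point $q$ in the tile of $p$ such that $Q$ contains the disc of radius $\delta_5$ around $h(q)$.*

**Proof:** Suppose not. The tile contains $\Omega(\delta_3/\delta_4)$ good points at mutual distances at least $\delta_4$. First take $z'=z$. The image of each of these points is within $\delta_5$ of the boundary of $Q$. Cut this boundary into $O(1/\delta_2)$ arcs, each turning by at most $\delta_2$, and keep a fraction $\Omega(\delta_2)$ of the points whose images are near the same arc.

A chord $I$ between two kept points has $t(I)\ge\epsilon\delta_4/2$, and $h(I)/t(I)=\mu(I)-z$ has norm at most 1. So the slopes of all these chords are within $O(\delta_2+\delta_5/(\epsilon\delta_4))=O(\delta_2)$ of one line $\ell$ through $z$.

Now obtain $z'$ by moving $z$ a distance $\delta_1$ orthogonally to $\ell$, and repeat the argument with the kept points. We are left with $\Omega(\delta_2^2\delta_3/\delta_4)\ge3$ points, whose chords also have slopes within $O(\delta_2)$ of a line $\ell'$ through $z'$. Three of these points give two consecutive chords, whose slopes are at least $\epsilon$ apart. Both slopes are within $O(\delta_2)$ of both lines. Hence $z'$ is within $O(\delta_2/\epsilon)<\delta_1$ of $\ell$, a contradiction. □

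Fix $z'$ and $q$ as in the claim. Assign to each vertex of $Q$ a time in $[s_-,s_+]$ at which it is visited, using $s_\pm$ for $h(s_\pm)$. All these times are at distance at least $\delta_5/2$ from $q$. Some are earlier than $q$ and some are later. Going once around $Q$, we pass from an early vertex to a late one, and also from a late vertex to an early one.

This gives two chords $[i_0,k_0]$ and $[i_1,k_1]$ in $W$, both containing $[q-\delta_5/2,q+\delta_5/2]$. On the first, $h$ stays weakly to the left of the directed line from $h(i_0)$ to $h(k_0)$. On the second, $h$ stays weakly to the right of the directed line from $h(i_1)$ to $h(k_1)$. For $0\le\theta\le1$, let $[i_\theta,k_\theta]$ interpolate linearly between the two chords.

**Step 3: a winding number.** For a chord $I\subseteq W$, let $\sigma(I)=t(I)/|h(I)|$ and let $\alpha(I)$ be a continuous choice of the argument of $h(I)$. Such a choice exists by (5), as the chords in $W$ form a convex set. For consecutive chords $I=[i,j]$ and $J=[j,k]$ in $W$, define

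$$F(i,j,k)=\big(\sigma(J)-\sigma(I),\ \alpha(J)-\alpha(I)\big).$$

Consecutive chords are not parallel, so $F$ never vanishes. Its domain is convex. Hence $F$ has winding number zero along every loop.

As $j$ varies in $[i_0,k_0]$, the difference $\alpha([i_0,j])-\alpha([i_0,k_0])$ lies in $[0,\pi]$ modulo $2\pi$, and it vanishes at $j=k_0$. By continuity it lies in $[0,\pi]$. Likewise $\alpha([j,k_0])-\alpha([i_0,k_0])$ lies in $[-\pi,0]$. So $F(i_0,j,k_0)$ is always in the closed lower half plane. In the same way, $F(i_1,j,k_1)$ is always in the closed upper half plane.

Consider the rectangle of pairs $(\theta,r)\in[0,1]\times[\delta_7,\delta_6]$. Let $E_1$ be the set where $F(i_\theta,i_\theta+r,k_\theta)$ lies on the negative horizontal axis. Let $E_2$ be the set where $F(i_\theta,k_\theta-r,k_\theta)$ lies on the positive horizontal axis. Both sets are compact.

**Claim 2** *One of $E_1$ and $E_2$ meets every path in the rectangle from $\theta=0$ to $\theta=1$.*

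**Proof:** Otherwise take a path avoiding $E_1$ and a path avoiding $E_2$. Form a loop of triples from the following four legs, and follow the argument of $F$ along it.

1. With $\theta=0$, move $j$ from near $i_0$ to near $k_0$. We may take the argument to lie in $[-\pi,0]$.
2. Follow the path avoiding $E_2$ to $\theta=1$. The argument stays in $(-2\pi,0)$.
3. With $\theta=1$, move $j$ back to near $i_1$. The argument stays in $[-2\pi,-\pi]$.
4. Follow the path avoiding $E_1$ back to $\theta=0$. The argument stays in $(-3\pi,-\pi)$.

The argument ends below its initial value, so the winding number is not zero. □

We assume that the set in Claim 2 is $E_1$. The case of $E_2$ is the mirror image, with $\Gamma_-(p)$ in place of $\Gamma_+(p)$. This is why $z$ was chosen in both hulls.

For a point $(\theta,r)$ of the rectangle, let $I=[i_\theta,i_\theta+r]$ and $J=[i_\theta+r,k_\theta]$. The good point $q$ cuts $J$ into two chords of length at least $\delta_6$, so $\phi(J)\in K_\rho$. On $E_1$ we have $\alpha(I)=\alpha(J)$ and $\sigma(I)>\sigma(J)>0$. This means that $\mu(I)$ lies on the segment from $z'$ to $\mu(J)$.

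By the second fact of Section 5.1, there is a path from $r=\delta_6$ to $r=\delta_7$ along which $t(I)>0$ and $\mu(I)$ is within $\delta_1$ of this segment. Let $a_0$ be the initial value of $i_\theta$. Stop the path as soon as $r=\delta_7$ or $|i_\theta-a_0|=\delta_6$. Let $\mathcal I$ be the resulting continuous family of chords $I$. They all lie in $U=[a_0-\delta_6,a_0+2\delta_6]$.

**Step 4: the pocket.** Let

$$\Gamma=\{\mu([a_0,s]):s\in A,\ s\ge q+\delta_5/2\}.$$

As $q$ is good, this is a compact connected subset of the disc of radius $\rho$. By Proposition 2, $\Gamma_+(p)$ and all the slopes $\mu(J)$ along our path are within $\delta_1$ of $\Gamma$. Hence $z'$ is within $3\delta_1$ of $\mathrm{conv}\,\Gamma$, and every $\mu(I)$ with $I\in\mathcal I$ is within $4\delta_1$ of $\mathrm{conv}\,\Gamma$.

Let $X$ be the $5\delta_1$-neighborhood of $\Gamma$. It has three properties.

- $\mathrm{conv}\,X$ contains the disc of radius $\delta_1$ around $\mu(I)$, for every $I\in\mathcal I$.
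- $\mathrm{conv}\,X$ lies in the disc of radius $2\rho$ around the origin, by (1).
- No chord in $U$ has its slope in $X$, by part 2 of Proposition 2.

Apply Lemma 11 with $o$ the slope of the first chord of $\mathcal I$. Write the half plane as $\Pi=\{\mu:\langle u,\mu\rangle+b\ge0\}$, with $|u|=1$ and $|b|\le2\rho$. Take the height $y(t,w)=(\langle u,w\rangle+bt)/2$. Every $I\in\mathcal I$ has rise at least $\delta_1t(I)/2\ge\epsilon\delta_1|I|/4\ge\delta_8$.

Call a chord *accessible* if it can be obtained from a chord of $\mathcal I$ by a continuous motion through chords in $U$ of nonnegative rise. During such a motion, as long as $t>0$, the slope moves in $\Pi\setminus X$ and so stays in $\mathrm{conv}\,X$. The vector is never zero, so $t$ cannot reach 0. Therefore every accessible chord has its vector in $K_{2\rho}$, and every accessible climb is trapped in $K_{2\rho}$.

**Step 5: the climb.** Let $S$ and $S'$ be the sets of left and right endpoints of the chords of $\mathcal I$. They are closed intervals at distance at most $\delta_7$ from each other. This is clear if the path stopped at $r=\delta_7$. Otherwise one of $a_0$ and $a_0+\delta_6$ belongs to both.

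Let $a$ minimize $y$ on $S$, and let $a'$ maximize $y$ on $S'$. Every $s'\in S'$ has $y(s')\ge y(a)+\delta_8$, and hence $|s'-a|\ge\delta_8$. Some $s'\in S'$ has $[a,s']\in\mathcal I$. As $S'$ is connected, $[a,s']$ is an accessible chord for every $s'\in S'$. In particular $[a,a']$ is accessible, and its rise is at least $\epsilon\delta_1\delta_6/4>\delta_7$.

On $S\cup S'$ the height lies between $y(a)$ and $y(a')$. The rest of $[a,a']$ is an interval of length at most $\delta_7$, on which the height cannot go both below $y(a)$ and above $y(a')$. So on $[a,a']$, either $a$ is a minimum or $a'$ is a maximum. In the first case move the right endpoint to a maximum. In the second case move the left endpoint to a minimum. We obtain an accessible climb of rise at least $\delta_7$. □

### 5.3 Finding a straight interval

Both proofs in this section choose an interval that is nearly extremal for some ratio, and conclude that most of its pieces behave alike. This device is familiar from the study of Lipschitz images of paths (see, for example, [8]).

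Let $c>0$ be a small constant, fixed before $\epsilon$. Let $M=1/\delta_7$ and $\kappa=c/\ln M$. Then $M^\kappa=e^c$ and $1/\kappa=O(\lambda)$. Implied constants are independent of $c$, except in bounds involving $\lambda$.

We use the Hardy–Littlewood maximal inequality in the following form. If $d_1,\dots,d_M\ge0$ have average at most $\gamma/4$, then at least half of the indices $i\in\{0,\dots,M-1\}$ are *regular*, meaning that

$$\sum_{\min(i,l)<r\le\max(i,l)}d_r\le\gamma|l-i|\qquad\text{for all }0\le l\le M.$$

**Proof: (Lemma 3.)** Choose a chord $J$ maximizing $|\phi(J)|/|J|^{1-\kappa}$. Comparison with the whole domain gives $|J|\ge\epsilon^{1/\kappa}L=L\exp(-O(\lambda^2))$. This is at least $1/\delta_8$ if $C$ is large.

Cut $J$ at points $b_0<\dots<b_M$ into equal chords $P_l=[b_{l-1},b_l]$. The vectors $M\phi(P_l)$ have average $\phi(J)$. By the choice of $J$, their norms are at most $e^c|\phi(J)|$. So the numbers $d_l=|M\phi(P_l)-\phi(J)|/|\phi(J)|$ have mean square $O(c)$, and we can take $\gamma=O(\sqrt c)$.

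Use a frame whose first axis points along $\phi(J)$. If $i$ is regular, then every chord between $b_i$ and another $b_l$ has slope $O(\gamma)$. Every chord of length at least $\delta_6|J|$ with an endpoint in $P_{i+1}$ is obtained from one of these by moving its endpoints by at most $\delta_7|J|$. By Proposition 2, its slope has norm at most $1/10$. So all points of $P_{i+1}$ are good, and $J$ is $(1/10)$-straight. □

**Proof: (Lemma 5.)** Let $K=K_{2\rho}$. For a nonzero vector $(t,w)\in K$, let

$$\psi(t,w)=t-\frac{|w|^2}{8\rho^2t}.$$

Then $t/2\le\psi\le t$. Suppose that a vector $v$ of slope $\mu$ is a sum of nonzero vectors $v_l\in K$, with first coordinates $t_l$ and slopes $\mu_l$. Then

$$\psi(v)-\sum_l\psi(v_l)=\frac1{8\rho^2}\sum_lt_l|\mu_l-\mu|^2\ge0.\tag{6}$$

**Choosing the interval.** Consider the climbs $J\subseteq J_0$ that are trapped in $K$ and have rise $H(J)\ge1$. Write $\psi(J)$ for $\psi(\phi(J))$, and let

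$$\Phi(J)=\frac{\psi(J)\,|J|}{H(J)^{2+\kappa}}.$$

Always $\psi(J)|J|\ge H(J)^2/4$, because $H(J)\le|J|$ and $H(J)\le|\phi(J)|\le4\psi(J)$. Also $\psi(J_0)|J_0|\le|J_0|^2\le H_0^2/\delta_7^2$.

Choose $J=[a,b]$ with $\Phi(J)$ within a factor $1+c$ of the infimum. Let $H$ be its rise and $\mu$ its slope. Comparison with $J_0$ gives $H^\kappa\ge H_0^\kappa\delta_7^2/8$. Hence

$$|J|\ge H\ge H_0\exp(-O(\lambda^2))\ge1/\delta_8,$$

if $C$ is large. We show that $J$ is $(\rho/2)$-straight.

**Cutting it into pieces.** Let $h_l=y(a)+lH/M$. For $0\le l<M$ let $b_l$ be the first time in $J$ at which $y=h_l$, and let $b_M=b$. Put $P_l=[b_{l-1},b_l]$. By (2), each $[a,b_l]$ with $l\ge1$ is a trapped climb, and every chord in $J$ that ends at $b_l$ is reachable from it. In particular $\phi(P_l)\in K$. Let $\mu_l$ be the slope of $P_l$, and let

$$p_l=\frac{M\psi(P_l)}{\psi(J)},\qquad q_l=\frac{M|P_l|}{|J|},\qquad\tau_l=\frac{Mt(P_l)}{t(J)}.$$

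The $q_l$ and the $\tau_l$ have average 1. By (6), the $p_l$ have average at most 1.

Let $a_l$ be the last time in $P_l$ at which $y=h_{l-1}+1$. Then $[a_l,b_l]$ is a trapped climb of rise $H/M-1$. By (2), the chord $[b_{l-1},a_l]$ is reachable from $[a,b_l]$, so its vector is in $K$. Thus (6) gives $\psi(P_l)\ge\psi([a_l,b_l])$, and the choice of $J$ gives

$$p_lq_l\ge\frac{M^2}{1+c}\Big(\frac1M-\frac1H\Big)^{2+\kappa}\ge1-O(c).$$

So $(p_l+q_l)/2\ge\sqrt{p_lq_l}\ge1-O(c)$ for every $l$, while the average of $(p_l+q_l)/2$ is at most 1. It follows that $(\sqrt{p_l}-\sqrt{q_l})^2$ has average $O(c)$, that $|p_l-1|$ and $|q_l-1|$ have average $O(\sqrt c)$, and that $p_l$ has average $1-O(c)$.

By (6), the last fact shows that $\tau_l|\mu_l-\mu|^2/\rho^2$ has average $O(c)$. By Cauchy–Schwarz, $\tau_l|\mu_l-\mu|/\rho$ has average $O(\sqrt c)$. Moreover $|\tau_l-p_l|=O(\tau_l|\mu_l-\mu|/\rho)$, since $\psi/t$ is an $O(1/\rho)$-Lipschitz function of the slope with values in $[1/2,1]$. Therefore the numbers

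$$d_l=|q_l-1|+|\tau_l-1|+\tau_l|\mu_l-\mu|/\rho$$

have average at most $\gamma/4$, for some $\gamma=\Theta(\sqrt c)$.

From now on we measure lengths of intervals in units of $|J|/M$, vectors in units of $t(J)/M$, and rises in units of $H/M$. An interval that is too short to be a chord has a vector of norm at most $2M/H\le\rho$ in these units. Such vectors are absorbed in the error terms below.

Fix a regular index $i$. For any $l$, the chord between $b_i$ and $b_l$ satisfies

$$\text{length}=(1\pm\gamma)|l-i|,\qquad t=(1\pm\gamma)|l-i|,\qquad|w-\mu t|\le\gamma\rho|l-i|.\tag{7}$$

**Bounding the descents.** We still have to control the curve between the points $b_l$, where it may descend and leave the cone. Fix $l\ge1$ with $D=|l-i|\ge1/\gamma$. Let $l'<l$ be the largest index with $h_{l'}\le\min_{P_l}y$, and let $E=l-l'$.

Let $s\in P_l$. By (2), each of $[b_{l'},s]$ and $[s,b_l]$ is either reachable from $[a,b_l]$ or too short to be a chord. So up to the negligible error above, both have their vectors in $K$. Applying (7) to $l$ and $l'$, we get

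$$t([s,b_l])\le t([b_{l'},b_l])+1=O(E+\gamma D).\tag{8}$$

Suppose that $E\ge2$, and let $s$ minimize $y$ on $P_l$. Then $[s,b_l]$ is a trapped climb of rise at least $E-1$ and length at most $q_l\le1+\gamma(D+1)=O(\gamma D)$. By the choice of $J$, the square of its rise is at most a constant times the product of its length and its first coordinate. So $(E-1)^2=O(\gamma D(E+\gamma D))$, which implies $E=O(\gamma D)$. This bound holds for $E=1$ as well.

Now (8) shows that for every $s\in P_l$, the vector of $[s,b_l]$ has $|t|=O(\gamma D)$ and $|w|=O(\gamma\rho D)$. Together with (7), this shows that the chord between $b_i$ and $s$ has slope within $O(\gamma\rho)$ of $\mu$. For small $c$, this is at most $\rho/4$.

**The good points.** By (7), $P_{i+1}$ has length between $1/2$ and 2 units. Consider a chord in $J$ of length at least $\delta_6M$ units, with one endpoint in $P_{i+1}$ and the other in $P_l$. By (7) we have $|l-i|\ge1/\gamma$. Moving the first endpoint to $b_i$ changes the slope by $O(\delta_7/(\epsilon\delta_6))$, by Proposition 2. So the slope is within $\rho/3$ of $\mu$.

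In a frame whose first axis points along $\phi(J)$, the vector of this chord lies in $K_{\rho/2}$. Hence all points of $P_{i+1}$ are good. There are at least $M/2$ regular indices, so the good points make up at least a quarter of $J$. □

### 5.4 Other graphs and larger sets

**Proof: (Corollary 7.)** *Part 1.* If the diameter is at least $n^{1/6}$, apply Theorem 6 to a shortest path between two farthest vertices. Otherwise the $n$ images lie in a ball of radius $n^{1/6}$, so two of them are at distance $O(n^{-1/6})$. Add a third vertex adjacent to one of the two. The image of this triple has area $O(n^{-1/6})$, whereas its volume is at least $\sqrt3/4$. So the distortion is $\Omega(n^{1/12})$.

*Part 2.* Let $k\ge4$ and $\epsilon=\eta^{1-k}$. We may assume that $\epsilon\ge n^{-1/2}$. The volume of $k$ vertices of a path is the product of their gaps divided by $(k-1)!$ [4, Theorem 2].

The images of $1,\dots,k-3$ span an affine subspace of dimension $k-4$, which we may assume passes through the origin. Let $\chi(i)\in R^4$ be the projection of the image of $i$ on its orthogonal complement. For $n/2\le i<j<l$, the volume bound for $\{1,\dots,k-3,i,j,l\}$ gives

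$$|\chi(i)\wedge\chi(j)\wedge\chi(l)|\ge(\epsilon n/4)(j-i)(l-j).$$

The left side is at most $|\chi(i)|(j-i)(l-j)$. So $x=\chi(\lceil n/2\rceil)$ satisfies $\epsilon n/4\le|x|\le n$, and the next $\lfloor\epsilon n/8\rfloor$ points $\chi(i)$ lie within $|x|/2$ of $x$.

Project these points from the origin onto the hyperplane through $x$ orthogonal to $x$. This map is $O(1)$-Lipschitz on them, and it multiplies each by a factor between $2/3$ and 2. The area of a triangle in the hyperplane is the norm of the wedge product of its vertices divided by $2|x|$. Hence the triangle of $i<j<l$ has area $\Omega(\epsilon(j-i)(l-j))$. After scaling, a path on $\Omega(\sqrt n)$ vertices is embedded in $R^3$ with area distortion $O(\epsilon^{-1/2})$, and Theorem 6 applies. □

## 6 Discussion

Four is the least dimension in which paths have polylogarithmic area distortion. Several related questions are left open.

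- Determine the growth of $\log\eta_3(n)$. We conjecture that it is $(\log n)^{1/2+o(1)}$. This would follow if the factor $\exp(O(\lambda^2))$ lost in each round of our argument could be reduced to $\exp(O(\lambda))$ on average.
- Find the right power of $\log n$ for fixed $d\ge4$. We made no attempt to optimize the exponent 7.
- For fixed $k\ge4$, what is the least dimension, if any, in which $P_n$ has a $(k,(\log n)^{O(1)})$-volume respecting embedding? By Corollary 7 it is at least $k+1$.
- Our results do not address Dehornoy's conjecture for the plane, which in the present normalization states that $\eta_2(n)=\Omega(\sqrt n)$.
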